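# Optimality of Message Passing for Gaussian Massive MIMO Detection with Subquadratic Streaming or Small-Cluster Communication Cost

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper determines the smallest error rate of massive multiple-input multiple-output (MIMO) detectors that can neither store nor exchange the channel matrix. We assume $n$ i.i.d. symbols from a finite alphabet, proportionally many receive antennas, an i.i.d. Gaussian channel, and a fixed signal-to-noise ratio (SNR). The antennas are divided into clusters, each holding a sufficiently small fraction of them. We prove that clusters with unlimited computing power that exchange $o(n^2)$ bits, in any number of rounds, cannot improve on approximate message passing (AMP) by a prescribed constant. The same holds for streaming detectors whose memory size times number of passes is $o(n^2)$. At each SNR, the bound matches AMP for all but countably many antenna ratios. No complexity assumption is used. For quadrature phase shift keying (QPSK), the AMP threshold of about 2.0855 streams per antenna is thus the exact load above which all these detectors have an error floor, whereas $O(n^2)$ bits remove the floor at every load.

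**key words:** *massive MIMO, approximate message passing, decentralized detection, communication complexity, memory lower bound*

## 1. Introduction

Low-complexity detectors for massive multiple-input multiple-output (MIMO) systems usually refine an estimate step by step. Post-detection error recovery [2], for example, reconstructs the error of a tentative decision by compressed sensing. Hayakawa and Hayashi [1] also exploited the discreteness of the error and iterated the recovery. They observed large gains even in overloaded systems, which have more streams than receive antennas. This raises the question of how far any such refinement can go.

For i.i.d. Gaussian channels there are two benchmarks. The first is the Bayes-optimal detector, whose performance was predicted in [3], [4] and whose mean-square error was established for real channels in [5], [6]. The second is approximate message passing (AMP) [7]–[10]. The two can be far apart. With quadrature phase shift keying (QPSK), AMP has an error floor above about 2.0855 streams per receive antenna [10], while the optimal detector has none.

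AMP is conjectured to be the best polynomial-time estimator in this model [11, Conjecture 1.1]. The rigorous evidence concerns algorithms of a prescribed form. AMP is optimal among first-order methods with a fixed number of iterations [12]. In spiked matrix models, it is optimal among low-degree polynomials [13], [14], recently up to degree $o(n)$ [15].

Another approach restricts a physical resource and leaves the computation arbitrary. Communication between antenna clusters is a bottleneck of massive MIMO receivers [16], and memory is closely related to it. Lower bounds on these resources are known for parity learning [17], regression [18]–[20], tensor estimation [21], and distribution learning [22]. Those bounds determine orders of magnitude. To our knowledge, they do not locate the AMP threshold or identify the exact error rate.

This paper proves a sharp bound of the latter kind for i.i.d. Gaussian channels, i.i.d. symbols from any finite real or complex alphabet, and any fixed signal-to-noise ratio (SNR). If the clusters are small enough, improving on the state evolution limit of AMP by a prescribed constant requires $\Omega(n^2)$ bits of communication. This is the order of the size of the channel matrix, while AMP needs only $O(n\log n)$ bits per cluster. For streaming detectors the same bound holds for memory times passes. Countably many antenna ratios require a modified limit, defined in Section 3. The result does not settle the conjecture on polynomial time, because a polynomial-time detector may store the whole matrix.

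We use the following notation. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $f\in\{1,2\}$ is its real dimension. A scalar, vector or matrix over $\mathbb F$ is *standard Gaussian* if its real coordinates are i.i.d. $\mathcal N(0,1)$. We write $(\cdot)^{\mathrm H}$ for the conjugate transpose, $\langle\boldsymbol a,\boldsymbol b\rangle=\mathrm{Re}\{\boldsymbol a^{\mathrm H}\boldsymbol b\}$, and $[\boldsymbol a]_j$ for the $j$th entry. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Subspaces are over $\mathbb F$, and $\boldsymbol P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2. System Model

The transmitted vector $\boldsymbol s\in\mathbb S^n$ has i.i.d. entries with law $\pi$. The alphabet $\mathbb S\subset\mathbb F$ is finite, has at least two points, and $\pi$ is positive on it. This includes QAM and PSK, as well as discrete-valued sparse vectors. The $m$ receive antennas observe

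$$\boldsymbol y=\boldsymbol H\boldsymbol s+\boldsymbol w, \tag{1}$$

where $\sqrt n\boldsymbol H\in\mathbb F^{m\times n}$ and $\boldsymbol w/\sqrt\nu$ are standard Gaussian, and $\boldsymbol s,\boldsymbol H,\boldsymbol w$ are independent. For $\mathbb F=\mathbb C$ this is flat Rayleigh fading. We fix $\pi$ and $\nu>0$, and let $n\to\infty$ with $fm/n\to\alpha\in(0,\infty)$.

Let $\mathbb A$ be a finite set of decisions and $\ell:\mathbb S\times\mathbb A\to[0,\infty)$ a loss function. An output $\boldsymbol x\in\mathbb A^n$ has loss

$$\ell_n(\boldsymbol s,\boldsymbol x)=\frac1n\sum_{j=1}^n\ell(s_j,x_j). \tag{2}$$

The bit error rate and the symbol error rate (SER) have this form.

Squared error reduces to this form by rounding. Take for $\mathbb A$ a finite $\delta$-net of the convex hull of $\mathbb S$, and move each entry of $\boldsymbol x\in\mathbb F^n$ first to the hull and then to the net. The result $\boldsymbol x^\delta$ satisfies

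$$\|\boldsymbol x^\delta-\boldsymbol s\|\le\|\boldsymbol x-\boldsymbol s\|+\delta\sqrt n. \tag{3}$$

We compare (1) with the scalar channel $\sqrt\gamma S+Z$, where $S\sim\pi$ and $Z$ is standard Gaussian. Its Bayes risk for $\ell$ is denoted by $R(\gamma)$, and its minimum mean-square error by $\mathrm{mmse}(\gamma)$. Both are continuous and nonincreasing, and $\mathrm{mmse}(\gamma)>0$.

## 3. Conventional Message Passing Detection

Put $\gamma_0=0$ and $\gamma_{t+1}=\alpha/(\nu+\mathrm{mmse}(\gamma_t))$. AMP starts from the vector $\boldsymbol x^1$ with all entries $\mathrm E[S]$ and from $\boldsymbol r^1=\boldsymbol y-\boldsymbol H\boldsymbol x^1$. It iterates

$$\begin{aligned}\boldsymbol z^t&=\boldsymbol x^t+\alpha^{-1}\boldsymbol H^{\mathrm H}\boldsymbol r^t,\qquad \boldsymbol x^{t+1}=\phi_t(\boldsymbol z^t),\\ \boldsymbol r^{t+1}&=\boldsymbol y-\boldsymbol H\boldsymbol x^{t+1}+\alpha^{-1}\gamma_t\,\mathrm{mmse}(\gamma_t)\,\boldsymbol r^t,\end{aligned} \tag{4}$$

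where $\phi_t(z)=\mathrm E[S\mid S+Z/\sqrt{\gamma_t}=z]$ acts entrywise. The state evolution theorem says that, for fixed $t$, the empirical law of the pairs $(s_j,z_j^t)$ converges weakly in probability to the law of $(S,S+Z/\sqrt{\gamma_t})$. See [9] for the real case and [10] for the complex case.

Define

$$\begin{aligned}\gamma_-&=\inf\{\gamma\ge0:\gamma(\nu+\mathrm{mmse}(\gamma))\ge\alpha\},\\ \gamma_+&=\inf\{\gamma\ge0:\gamma(\nu+\mathrm{mmse}(\gamma))>\alpha\}.\end{aligned} \tag{5}$$

Then $\gamma_t\uparrow\gamma_-$, so the limiting loss of AMP is $R(\gamma_-)$. As functions of $\alpha$, the two numbers in (5) are the left- and right-continuous versions of one monotone function. Hence, for each $\nu$, we have $\gamma_-=\gamma_+$ for all but countably many $\alpha$.

## 4. Detection with Limited Resources

### 4.1 Decentralized Detectors

Fix a partition of the receive antennas into $K$ clusters. Cluster $k$ has $m_k$ antennas and knows its rows $D_k=(\boldsymbol H_k,\boldsymbol y_k)$ of (1) exactly.

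**Definition 1** (protocol): In an $L$-bit protocol, the clusters write at most $L$ bits in total on a public board. The board determines who writes next. Each bit is an arbitrary measurable function of the board and the writer's data. The output is a function of the final board. All these functions may also use randomness independent of $(\boldsymbol s,\boldsymbol H,\boldsymbol w)$.

Neither the number of rounds nor the computation is restricted. A cluster may compute its exact posterior distribution, for instance. It may also produce the output itself, at a cost of $O(n)$ further bits.

### 4.2 Streaming Detectors

**Definition 2** (streaming detector): A detector with $T$ passes and memory $M$ reads the rows of $(\boldsymbol H,\boldsymbol y)$ in order, $T$ times. Between rows it keeps a state of $M$ bits. The updates are arbitrary measurable functions of the state and the current row, possibly randomized and time-dependent. The output is computed from the final state.

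The log likelihood ratios in [1], and the gradient of $\|\boldsymbol y-\boldsymbol H\boldsymbol x\|^2$, are sums over receive antennas. Thus the iterative error recovery of [1] fits Definition 2 when its initial estimate and its convex problems are computed by proximal gradient steps with $O(\log n)$-bit arithmetic. It then uses $M=O(n\log n)$ and one pass per step. Direct inversion of a stored $n\times n$ matrix requires quadratic memory and is outside the range of our bound.

### 4.3 Achievable Performance

The following facts serve for comparison. Distributed implementations of AMP as in part (a) are well known [23].

**Proposition 1:** Let $\eta>0$.

(a) Loss at most $R(\gamma_-)+\eta$ is achieved w.h.p. by an $O(Kn\log n)$-bit protocol, and by a streaming detector with $T=O(1)$ and $M=O(n\log n)$.

(b) For every $\alpha>0$ and all sufficiently small $\nu$, SER at most $\eta$ is achieved w.h.p. by an $O(n^2)$-bit protocol, and by a streaming detector with $T=1$ and $M=O(n^2)$.

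*Proof.* See Appendix A. □

## 5. Performance Analysis

Our main result is a converse to Proposition 1(a).

**Theorem 1:** In the model of Section 2, for every $\eta>0$ there is $\varepsilon=\varepsilon(\pi,\ell,\alpha,\nu,\eta)>0$ with the following property. If every cluster has at most $\varepsilon n$ antennas, then the output $\boldsymbol x$ of any sequence of protocols with $L=o(n^2)$ satisfies

$$\Pr\{\ell_n(\boldsymbol s,\boldsymbol x)\le R(\gamma_+)-\eta\}\to0. \tag{6}$$

*Proof.* See Appendix B. □

By (3), the same statement holds for squared error, with $\mathrm{mmse}(\gamma_+)$ in place of $R(\gamma_+)$. A subsequence argument gives an equivalent form: for each $p>0$ there is $c>0$ such that, for large $n$, making the event in (6) have probability at least $p$ requires $cn^2$ bits. Some restriction on the clusters is necessary, since a cluster holding all antennas can run the Bayes-optimal detector alone.

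**Corollary 1:** In the model of Section 2, (6) holds for every $\eta>0$ for each of the following classes.

(a) Streaming detectors with $TM=o(n^2)$.

(b) Detectors that obtain only $\boldsymbol y$ and $o(n/\log n)$ products of $\boldsymbol H$ or $\boldsymbol H^{\mathrm H}$ with adaptively chosen unit vectors. Here all answers are subject to worst-case entrywise errors of size $n^{-a}$, for any fixed $a$.

*Proof.* Take $\varepsilon$ from Theorem 1 and split the rows into $K=O(1/\varepsilon)$ consecutive clusters. In (a), each cluster writes the state after reading its rows, which costs $KTM$ bits. In (b), each cluster writes its rounded part of $\boldsymbol y$ and of each product. W.h.p. this costs $O(Kn\log n)$ bits per answer, and otherwise the protocol aborts. □

When $\gamma_-=\gamma_+$, Corollary 1 and Proposition 1 identify $R(\gamma_-)$ as the exact optimal loss of streaming detection with $TM=o(n^2)$. Part (b) allows almost linearly many iterations and arbitrary computation between them, compared with the fixed number of iterations in [12].

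**Corollary 2:** In the model of Section 2, let $\alpha_*=\sup_{\gamma>0}\gamma\,\mathrm{mmse}(\gamma)$.

(a) If $\alpha<\alpha_*$, there is $p_0>0$, independent of $\nu$, such that for every fixed $\nu>0$ the detectors of Corollary 1 have SER at least $p_0$ w.h.p. So do $o(n^2)$-bit protocols whose clusters have at most $\varepsilon(\nu)n$ antennas, for a suitable $\varepsilon(\nu)>0$.

(b) If $\alpha>\alpha_*$, the limiting SER of AMP tends to zero as $\nu\to0$.

*Proof.* In (a), choose $\gamma'$ with $\gamma'\mathrm{mmse}(\gamma')>\alpha$. Then $\gamma_+\le\gamma'$ for all $\nu$, and we take $p_0=R(\gamma')/2$. In (b), (5) gives $\gamma_-\ge(\alpha-\alpha_*)/\nu$. □

The critical load is $n/m=f/\alpha_*$. Its numerical values for uniform symbols are about 2.0855 for QPSK, 1.8038 for 8-PSK, and 1.3629 for 16-QAM [10, Table I]. By Proposition 1(b), the order $n^2$ in these results is optimal.

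We now explain the proof of Theorem 1. Given the board and the true $\boldsymbol s$, the clusters are independent. We track how much independent Gaussian randomness remains in each score $\boldsymbol H_k^{\mathrm H}\boldsymbol w_k/\nu$. Three implications form a loop.

1. If the total score retains a Gaussian component of variance $\alpha/\nu-\gamma$, then $\boldsymbol s$ cannot be estimated better than in the scalar channel of SNR $\gamma$, even with a little side information (Lemma 1).
2. If a cluster's error about $\boldsymbol s$ has energy $E$ per symbol, spread over many directions, then its uncertainty about its own noise has variance at least $\nu E/(\nu+E)$ (Lemma 4).
3. With $o(n^2)$ bits, a small cluster cannot describe how $\boldsymbol H_k^{\mathrm H}$ acts on this unknown part of the noise. That part supplies a Gaussian component of its score (Lemmas 2 and 5).

One turn of the loop replaces $\gamma$ by $\alpha/(\nu+\mathrm{mmse}(\gamma))$, which is smaller than $\gamma$ for suitable $\gamma$ just above $\gamma_+$. A single bit affects the score of only one small cluster, so no protocol can jump over this barrier.

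The product structure of protocols is classical [24], and scores conditioned on messages are used in [22]. We also use Talagrand's transport inequality [25] and the variational principle for couplings with given marginals [26]. The expression $\nu E/(\nu+E)$ appears as an identity for the centralized posterior in [6]. Lemma 4 proves the corresponding inequality after arbitrary interaction of subquadratic length.

## 6. Conclusion

For i.i.d. Gaussian channels, i.i.d. finite-alphabet symbols and fixed SNR, we have shown that state evolution bounds every subquadratic protocol among sufficiently small clusters, and every streaming detector with subquadratic memory times passes. AMP attains the bound outside a countable set of antenna ratios. Open problems include the exact limit for a given small number of clusters, correlated channels, and SNR growing with $n$.

## Appendix A: Proof of Proposition 1

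(a) Fix $t$ with $R(\gamma_t)\le R(\gamma_-)+\eta/2$. Run (4) for $t$ iterations and apply the scalar Bayes rule to $\boldsymbol z^t$, breaking ties in a fixed order. This rule is continuous almost everywhere, so state evolution gives limiting loss $R(\gamma_t)$.

In a protocol, cluster $k$ keeps its part $\boldsymbol r_k$ of the residual and writes $\boldsymbol H_k^{\mathrm H}\boldsymbol r_k$ in each iteration. A streaming detector updates the residual and accumulates $\boldsymbol H^{\mathrm H}\boldsymbol r$ in one pass. The maps $\phi_t$ are Lipschitz and $\|\boldsymbol H\|=O(1)$ w.h.p. Hence rounding to $O(\log n)$ bits changes $\boldsymbol z^t$ by $o(\sqrt n)$, which does not affect the limit.

(b) Round the real coordinates of $\sqrt n\boldsymbol H$ and $\boldsymbol y$ to multiples of a constant $\delta$, obtaining $\tilde{\boldsymbol H}$ and $\tilde{\boldsymbol y}$. A unary code describes them with $O(n^2)$ bits w.h.p. The matrix rounding errors are independent, bounded and centered, so $\|\boldsymbol H-\tilde{\boldsymbol H}\|=O(\delta)$ w.h.p.

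Let $\hat{\boldsymbol s}$ minimize $\|\tilde{\boldsymbol y}-\tilde{\boldsymbol H}\boldsymbol x\|$ over $\mathbb S^n$. For any given $\zeta>0$ and small enough $\nu,\delta$, we have w.h.p.

$$\|\boldsymbol H(\hat{\boldsymbol s}-\boldsymbol s)\|\le2\|\boldsymbol w\|+O(\delta\sqrt n)\le\zeta\sqrt n .$$

If a fixed $\boldsymbol x$ differs from $\boldsymbol s$ in at least $\eta n$ entries, the real coordinates of $\boldsymbol H(\boldsymbol x-\boldsymbol s)$ are i.i.d. Gaussian with variance bounded below. Its norm is then at most $\zeta\sqrt n$ with probability at most $(C\zeta)^{fm}$, where $C=C(\mathbb S,\alpha,\eta)$. For small $\zeta$, a union bound over $|\mathbb S|^n$ vectors completes the proof. □

## Appendix B: Proof of Theorem 1

### B.1 Setting

Since $\mathrm{mmse}>0$, we have $\gamma_+<\alpha/\nu$. Choose $\gamma<\alpha/\nu$ and then $E_0>0$ such that

$$R(\gamma)\ge R(\gamma_+)-\eta/2,\qquad E_0<\mathrm{mmse}(\gamma),\qquad\gamma(\nu+E_0)>\alpha .$$

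Put $\sigma^2=\alpha/\nu-\gamma$ and $\lambda=\nu^2\sigma^2/\alpha$. Then

$$0<\lambda<\frac{\nu E_0}{\nu+E_0}. \tag{A·1}$$

We will choose a small $\theta>0$ and then a smaller $\varepsilon>0$. Constants $C$ do not depend on $n$, $\theta$, $\varepsilon$, the protocol, or the stopping rules below. The $o(\cdot)$ terms may depend on all of these except $n$. Let $s_{\max}=\max_{a\in\mathbb S}|a|$.

We argue by contradiction and pass to subsequences freely. By fixing the randomness, we assume that the protocol is deterministic. By merging clusters, we assume that $\varepsilon n\le m_k\le3\varepsilon n$ and that $K\le C/\varepsilon$ is constant.

We use three standard facts.

- The variables $\|\boldsymbol H\|$, $\|\boldsymbol w\|/\sqrt n$ and $\|\boldsymbol y\|/\sqrt n$ are at most $C$ w.h.p., and each of their moments is bounded. Events of vanishing probability are therefore negligible in the normalized expectations below.
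- A subset of a ball of radius $r$, in a normed space of real dimension $N$, contains a $\delta$-net of size at most $(1+2r/\delta)^N$.
- A law with relative entropy $\kappa$ from the standard Gaussian law can be coupled with it so that the expected squared Euclidean distance is at most $2\kappa$ (Talagrand's inequality [25]).

For a bit string $\tau$, let $P(\tau,\boldsymbol s)$ be the probability that $\boldsymbol s$ is sent and the board begins with $\tau$. Each run has at most $L+1$ prefixes, so

$$\sum_{\tau,\boldsymbol s}P(\tau,\boldsymbol s)\le L+1. \tag{A·2}$$

When $P(\tau,\boldsymbol s)>0$, let $P_{\tau,\boldsymbol s}$ be the conditional law of the data, with expectation $\mathrm E_{\tau,\boldsymbol s}$. By induction on the length of $\tau$, the inputs producing $\tau$ form a product set $\prod_k\mathcal A_{\tau,k}$. Thus $D_1,\dots,D_K$ are independent under $P_{\tau,\boldsymbol s}$.

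Define the scores and target variances by

$$\boldsymbol g_k=\frac{\boldsymbol H_k^{\mathrm H}\boldsymbol w_k}{\nu},\qquad\boldsymbol g=\sum_k\boldsymbol g_k,\qquad\sigma_k^2=\frac{m_k}{m}\sigma^2=(1+o(1))\frac{fm_k\lambda}{\nu^2n}.$$

Our measure of progress is

$$\Delta_k(\tau,\boldsymbol s)=\frac1n\inf\mathrm E\|\boldsymbol g_k-\boldsymbol q-\sigma_k\boldsymbol z\|^2,\qquad\Delta=\sum_k\Delta_k. \tag{A·3}$$

The infimum is over joint laws in which $\boldsymbol g_k$ has its law under $P_{\tau,\boldsymbol s}$, and $\boldsymbol z$ is standard Gaussian and independent of $\boldsymbol q$. It has the following properties.

(i) Taking $\boldsymbol q=\boldsymbol g_k$ gives $0\le\Delta_k\le f\sigma_k^2\le C\varepsilon$. A bit written by cluster $k$ changes only $\Delta_k$. Hence each bit changes $\Delta$ by at most $C\varepsilon$.

(ii) For the empty board, $\Delta=o(1)$ uniformly in $\boldsymbol s$. Indeed, given $\boldsymbol w_k$, the score $\boldsymbol g_k$ is isotropic Gaussian with variance $\|\boldsymbol w_k\|^2/(\nu^2n)$. This exceeds $\sigma_k^2$ w.h.p., because $\lambda<\nu$.

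(iii) Under $P_{\tau,\boldsymbol s}$ there is a coupling, with $\boldsymbol z$ standard Gaussian and independent of $\boldsymbol q$, such that

$$\mathrm E\|\boldsymbol g-\boldsymbol q-\sigma\boldsymbol z\|^2\le n\Delta(\tau,\boldsymbol s)+1. \tag{A·4}$$

To see this, take nearly optimal couplings independently over $k$, absorb the mean of each error into its $\boldsymbol q$, and add them.

A *stopping rule* is a set $\mathcal T$ of pairs $(\tau,\boldsymbol s)$ such that, for each $\boldsymbol s$, none of its strings is a proper prefix of another. We only consider rules that the run hits with probability at least a constant $p>0$. Let $\bar P$ be the law conditioned on hitting $\mathcal T$, and let $\Pi$ be the board at that moment.

The density of $\bar P$ is at most $1/p$, so statements that hold w.h.p. remain true under $\bar P$. The law of the data given $(\Pi,\boldsymbol s)$ is $P_{\Pi,\boldsymbol s}$. Unless stated otherwise, expectations and information below refer to $\bar P$.

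### B.2 From the Score to the Symbols

**Lemma 1:** For any loss $(\mathbb A,\ell)$ and $\eta'>0$, there are $\theta,c>0$, independent of $\varepsilon$, of the protocol and of $\mathcal T$, with the following property. Suppose that $\Delta\le2\theta$ on $\mathcal T$. If a random $\boldsymbol x\in\mathbb A^n$ satisfies $I(\boldsymbol s;\boldsymbol x\mid\Pi)\le\iota n+o(n)$, then

$$\bar P\{\ell_n(\boldsymbol s,\boldsymbol x)\le R(\gamma)-\eta'\}\le\iota/c+o(1).$$

*Proof.* Fix a reference symbol $a\in\mathbb S$. For $B\ge1$, $a'\in\mathbb S$, $v\in\mathbb F$ and $\rho\in[0,\infty)^{\mathbb S}$, put

$$\begin{aligned}r_{a'}(v)&=\min\Big\{B,\exp\Big(\langle v,a'-a\rangle-\frac{\alpha|a'-a|^2}{2\nu}\Big)\Big\},\\ \psi(\rho)&=\min_{x\in\mathbb A}\sum_{a'}\pi(a')\rho(a')\ell(a',x),\\ \zeta(v)&=\psi\big((\mathrm E\,r_{a'}(v+\sigma Z))_{a'}\big).\end{aligned}$$

The function $\psi$ is concave, nondecreasing and Lipschitz. The functions $r_{a'}$ and $\zeta$ are bounded and Lipschitz. As $B\to\infty$,

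$$\mathrm E\,r_{a'}(v+\sigma Z)\uparrow\exp\big(\langle v,a'-a\rangle-\gamma|a'-a|^2/2\big).$$

At $v=\sqrt\gamma Z$, the limit is the likelihood ratio of $a'$ to $a$ in the scalar channel when $a$ is sent. Hence $\mathrm E\,\zeta(\sqrt\gamma Z)\uparrow R(\gamma)$. Fix $B$ so that $\mathrm E\,\zeta(\sqrt\gamma Z)\ge R(\gamma)-\eta'/8$.

Let $\boldsymbol h_j$ be the $j$th column of $\boldsymbol H$. Call a pair $(\tau,\boldsymbol s)\in\mathcal T$ *typical* if the following conditions hold.

- The frequency of $a$ in $\boldsymbol s$ is within $\delta_n$ of $\pi(a)$.
- We have $\mathrm E_{\tau,\boldsymbol s}\|\boldsymbol H\|^2\le C$ and $\mathrm E_{\tau,\boldsymbol s}\sum_j(\|\boldsymbol h_j\|^2-\alpha)_+\le\delta_nn$.
- The average over $\{j:s_j=a\}$ of the laws of $[\boldsymbol g]_j$ under $P_{\tau,\boldsymbol s}$ is within bounded-Lipschitz distance $\delta_n$ of the law of $\sqrt{\alpha/\nu}\,Z$.

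Unconditionally, $\boldsymbol g$ is independent of $\boldsymbol s$ and equals $\|\boldsymbol w\|/(\nu\sqrt n)$ times a standard Gaussian vector. The law of large numbers, convexity of the distance, and Markov's inequality show that $(\Pi,\boldsymbol s)$ is typical w.h.p. if $\delta_n\to0$ slowly enough.

*Step 1: a lower bound that does not involve the detector.* Put $\rho_j(a')=\mathrm E_{\tau,\boldsymbol s}\,r_{a'}([\boldsymbol g]_j)$. We claim that, for small $\theta$, large $n$ and all typical pairs,

$$F(\tau,\boldsymbol s):=\frac1{n\pi(a)}\sum_{j:s_j=a}\psi(\rho_j)\ge R(\gamma)-\eta'/2. \tag{A·5}$$

Use the coupling (A·4), and let $\Lambda$ be the average law of $[\boldsymbol q]_j$ over $\{j:s_j=a\}$. Lipschitz continuity and concavity of $\psi$ give

$$F\ge\int\zeta\,d\Lambda-C\sqrt\theta-o(1).$$

The convolution of $\Lambda$ with the law of $\sigma Z$ is within $C\sqrt\theta+o(1)$ of the law of $\sqrt{\alpha/\nu}\,Z$. Along any sequence of laws for which this distance tends to zero, dividing characteristic functions shows that $\Lambda$ converges weakly to the law of $\sqrt\gamma Z$. Since $\zeta$ is bounded and continuous, (A·5) follows for small $\theta$.

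*Step 2: a counting bound.* Fix $\delta>0$, a symbol $a'\ne a$, and any map $\tau\mapsto\mathcal J(\tau)\subset\{1,\dots,n\}$. Put $d=a'-a$ and $\chi=\pi(a')/\pi(a)$. For a pair $(\tau,\boldsymbol s)$, let $\mathcal J_a$ and $\mathcal J_{a'}$ be the sets of $j\in\mathcal J(\tau)$ with $s_j=a$ and $s_j=a'$, respectively. We claim that the typical pairs with

$$\chi\sum_{j\in\mathcal J_a}\rho_j(a')\ge|\mathcal J_{a'}|+\delta n \tag{A·6}$$

have total weight $\sum P(\tau,\boldsymbol s)\le(L+1)e^{-2cn}$, for some $c>0$.

Let $\mathsf K_\tau$ be the Markov kernel that changes each entry $a'$ in $\mathcal J(\tau)$ to $a$, independently with a small probability $\kappa$. The vector $\boldsymbol s$ can be reached from $\boldsymbol s+d\boldsymbol1_{\mathcal I}$ for each $\mathcal I\subset\mathcal J_a$, where $\boldsymbol1_{\mathcal I}$ is the indicator vector. The Gaussian likelihood ratio therefore gives

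$$\frac{\sum_{\boldsymbol s'}P(\tau,\boldsymbol s')\mathsf K_\tau(\boldsymbol s',\boldsymbol s)}{P(\tau,\boldsymbol s)}\ge(1-\kappa)^{|\mathcal J_{a'}|}\,\mathrm E_{\tau,\boldsymbol s}\mathcal Z, \tag{A·7}$$

where

$$\mathcal Z=\sum_{\mathcal I\subset\mathcal J_a}(\kappa\chi)^{|\mathcal I|}\exp\Big(\sum_{j\in\mathcal I}\langle[\boldsymbol g]_j,d\rangle-\frac{|d|^2}{2\nu}\|\boldsymbol H\boldsymbol1_{\mathcal I}\|^2\Big).$$

For fixed data, put each $j\in\mathcal J_a$ into $\mathcal I$ independently with probability $p_j=\kappa\chi\,r_{a'}([\boldsymbol g]_j)\le\kappa\chi B\le1/2$. By the Gibbs variational inequality, $\log\mathcal Z$ is at least the expected logarithm of the summand plus the entropy of $\mathcal I$. This entropy is at least $\sum_j(-p_j\log p_j+p_j-p_j^2)$. Moreover,

$$\mathrm E_{\mathcal I}\|\boldsymbol H\boldsymbol1_{\mathcal I}\|^2\le\sum_jp_j\|\boldsymbol h_j\|^2+\|\boldsymbol H\|^2\sum_jp_j^2,$$

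and $\log p_j\le\log(\kappa\chi)+\langle[\boldsymbol g]_j,d\rangle-\alpha|d|^2/(2\nu)$. Consequently

$$\log\mathcal Z\ge\sum_jp_j-C\kappa^2n(1+\|\boldsymbol H\|^2)-C\sum_j(\|\boldsymbol h_j\|^2-\alpha)_+ .$$

Apply Jensen's inequality and $\log(1-\kappa)\ge-\kappa-\kappa^2$. For a typical pair satisfying (A·6), the ratio in (A·7) is at least

$$\exp(\kappa\delta n-C\kappa^2n-o(n))\ge e^{\kappa\delta n/2}$$

when $\kappa$ is small. By (A·2), the numerators in (A·7) sum to at most $L+1$. The claim follows with $c=\kappa\delta/4$, and one $\kappa$ serves for all $a'$.

*Step 3: the loss.* Choose $\delta$ with $\delta\sum_{a',x}\ell(a',x)<\eta'/2$. For a deterministic map $\tau\mapsto\boldsymbol x(\tau)$, apply Step 2 to the sets $\{j:x_j(\tau)=x\}$, $x\in\mathbb A$, and to all $a'\ne a$. Note that $\rho_j(a)=1$. If a typical pair satisfies none of the resulting inequalities (A·6), then

$$\ell_n(\boldsymbol s,\boldsymbol x)>\frac1{n\pi(a)}\sum_{j:s_j=a}\sum_{a'}\pi(a')\rho_j(a')\ell(a',x_j)-\frac{\eta'}2\ge F-\frac{\eta'}2\ge R(\gamma)-\eta'.$$

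Let $\mathcal E$ be the event that $(\Pi,\boldsymbol s)$ is typical and $\ell_n\le R(\gamma)-\eta'$. We have shown that its probability is at most $e^{-cn}$ for large $n$, uniformly over such maps.

For general $\boldsymbol x$, let $Q$ keep the laws of $(\Pi,\boldsymbol s)$ and $(\Pi,\boldsymbol x)$ but make $\boldsymbol s$ and $\boldsymbol x$ independent given $\Pi$. Averaging over maps gives $Q(\mathcal E)\le e^{-cn}$. Data processing for relative entropy now gives

$$\bar P(\mathcal E)\le\frac{I(\boldsymbol s;\boldsymbol x\mid\Pi)+\log2}{cn}.\qquad\square$$

### B.3 Spread Vectors

A sequence of random vectors $\boldsymbol u$ of bounded norm is *spread given* $\mathcal F$ if $\mathrm E\|\boldsymbol P_{\mathcal W}\boldsymbol u\|^2\to0$ for all $\mathcal F$-measurable subspaces $\mathcal W$ whose dimensions are bounded by a deterministic $o(n)$ sequence. Equivalently, for every $d=o(n)$, the expected sum of the $d$ largest eigenvalues of $\mathrm E[\boldsymbol u\boldsymbol u^{\mathrm H}\mid\mathcal F]$ tends to zero.

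This property survives conditioning on an event of probability bounded below. It also survives adding to $\mathcal F$ variables that are independent of $\boldsymbol u$ given $\mathcal F$. For an $\mathcal F$-measurable matrix $\boldsymbol M$, it implies

$$\mathrm E\|\boldsymbol M\|^4=O(1),\quad\mathrm E\|\boldsymbol M\|_{\mathrm F}^2=o(n)\quad\Longrightarrow\quad\mathrm E\|\boldsymbol M\boldsymbol u\|^2\to0. \tag{A·8}$$

Indeed, choose $d=o(n)$ with $\mathrm E\|\boldsymbol M\|_{\mathrm F}^2=o(d)$, and let $\mathcal W$ be spanned by the top $d$ right singular vectors. Then $\|\boldsymbol M\boldsymbol u\|^2\le\|\boldsymbol M\|^2\|\boldsymbol P_{\mathcal W}\boldsymbol u\|^2+\|\boldsymbol M\|_{\mathrm F}^2\|\boldsymbol u\|^2/d$.

We call a random matrix $\boldsymbol G$ *nearly Gaussian given* $\Xi$ if the expected relative entropy of its conditional law from the standard Gaussian law is $o(n^2)$.

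**Lemma 2:** On any sequence of probability spaces, let $\boldsymbol G$ have both dimensions of order $n$, satisfy $\mathrm E\|\boldsymbol G\|^4=O(n^2)$, and be nearly Gaussian given $\Xi$. Let $J=I(X;\boldsymbol G\mid\Xi)=O(n)$. Let $\boldsymbol u$ be a unit vector that is determined by $(\Xi,X)$ and is spread given $(\Xi,\boldsymbol G)$. Then, on an extension of the space, there is a standard Gaussian $\boldsymbol z$, independent of $(\Xi,X)$, with

$$\mathrm E\|\boldsymbol G\boldsymbol u-\boldsymbol z\|^2\le2J+o(n).$$

*Proof.* Choose $r=o(n)$ so that the relative entropy in the hypothesis is $o(rn)$. Given $(\Xi,\boldsymbol G)$, draw independent copies $X^1,\dots,X^r$ of $X$, with corresponding vectors $\boldsymbol u^i$. Let $\tilde{\boldsymbol u}^i$ be their Gram–Schmidt orthonormalization, using a fixed rule in degenerate cases. Spreadness gives, uniformly in $i$,

$$\mathrm E\|\tilde{\boldsymbol u}^i-\boldsymbol u^i\|^2\le2\,\mathrm E\|\boldsymbol P_{\mathrm{span}(\tilde{\boldsymbol u}^1,\dots,\tilde{\boldsymbol u}^{i-1})}\boldsymbol u^i\|^2\to0 .$$

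Conditional independence gives $I(X^1,\dots,X^r;\boldsymbol G\mid\Xi)\le rJ$. Thus the law of $\boldsymbol G$ given $(\Xi,X^1,\dots,X^r)$ has expected relative entropy at most $rJ+o(rn)$ from the Gaussian law. By Talagrand's inequality there is a standard Gaussian $\boldsymbol G^\circ$, independent of these conditioning variables, such that

$$\sum_{i=1}^r\mathrm E\|(\boldsymbol G-\boldsymbol G^\circ)\tilde{\boldsymbol u}^i\|^2\le\mathrm E\|\boldsymbol G-\boldsymbol G^\circ\|_{\mathrm F}^2\le2rJ+o(rn).$$

Choose an index $i$ whose term is at most $2J+o(n)$, and put $\boldsymbol z=\boldsymbol G^\circ\tilde{\boldsymbol u}^i$. This vector is standard Gaussian and independent of $(\Xi,X^i)$. Finally, $\mathrm E\|\boldsymbol G(\boldsymbol u^i-\tilde{\boldsymbol u}^i)\|^2=o(n)$, and $(\Xi,\boldsymbol G,X^i)$ has the law of $(\Xi,\boldsymbol G,X)$. □

### B.4 The Uncertainty of One Cluster

Fix a stopping rule and a cluster $k$. Put $b=fm_k$ and $\mathcal F=\sigma(\Pi,D_k)$. Let $\varphi$ be the density of $\boldsymbol w_k$.

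**Lemma 3:** $I(\boldsymbol s;D_k\mid\Pi)\le C\varepsilon n+o(n)$.

*Proof.* Work first under the original law. Initially and after each bit, let a referee who knows $\boldsymbol s$ write whether $\mathcal T$ has been hit, and stop if it has. The extended board $\tau$ determines the hitting event, and on that event it is equivalent to $\Pi$. Consider the ratio

$$\Pr(\boldsymbol s\mid\tau,D_k)/\Pr(\boldsymbol s\mid\tau).$$

Initially it equals $\varphi(\boldsymbol w_k)/p(\boldsymbol y_k\mid\boldsymbol H_k)$, where $p(\cdot\mid\boldsymbol H_k)$ is the conditional density of $\boldsymbol y_k$. This is at most $e^{\|\boldsymbol y_k\|^2/(2\nu)}M_0$, where $M_0=\varphi(\boldsymbol y_k)/p(\boldsymbol y_k\mid\boldsymbol H_k)$ has mean one.

By Bayes' rule, a bit $\beta$ written by cluster $k$ multiplies the ratio by $\Pr(\beta\mid\tau)/\Pr(\beta\mid\tau,\boldsymbol s)$. Any other bit is independent of $D_k$ given $(\tau,\boldsymbol s)$, and multiplies the ratio by $\Pr(\beta\mid\tau)/\Pr(\beta\mid\tau,D_k)$.

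Let $M_1$ and $M_2$ be the products of the factors of these two kinds. They are nonnegative supermartingales for the filtrations generated by $(\tau,\boldsymbol s)$ and $(\tau,D_k)$, respectively. Hence each $M_i$ has mean at most one, and under $\bar P$ Jensen's inequality gives $\mathrm E\log M_i\le\log(1/p)$. Therefore

$$I(\boldsymbol s;D_k\mid\Pi)\le\frac{\mathrm E\|\boldsymbol y_k\|^2}{2\nu}+3\log\frac1p .$$

Since $\|\boldsymbol y_k\|^2\le Cb$ w.h.p., the claim follows. □

We next separate the part of $\boldsymbol s$ that the cluster can confine to a small subspace. Let $\Phi_n(d)$ be $1/n$ times the expected sum of the $d$ largest eigenvalues of $\mathrm E[\boldsymbol s\boldsymbol s^{\mathrm H}\mid\mathcal F]$. Along a subsequence, $\Phi_n(\lfloor xn\rfloor)$ converges to some $\Phi(x)$ for all rational $x\in(0,1)$. By diagonalization, choose $1\le d=o(n)$ with $\Phi_n(d)\to\Phi(0+)$. Then $\Phi_n(d+d')-\Phi_n(d)\to0$ for every $d'=o(n)$. Thus the part of $\boldsymbol s/\sqrt n$ orthogonal to the top $d$ eigenvectors is spread.

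Replace these eigenvectors by the nearest element $\boldsymbol B$ of a fixed $(d/n)$-net, in operator norm, of the orthonormal $d$-frames. This changes the projection by $o(1)$ in operator norm. Let $\mathcal V$ be the range of $\boldsymbol B$ and define the error vector

$$\boldsymbol e=\boldsymbol s-\boldsymbol P_{\mathcal V}\boldsymbol s. \tag{A·9}$$

Then $\boldsymbol B$ is $\mathcal F$-measurable and takes $e^{o(n^2)}$ values, and $\boldsymbol e/\sqrt n$ is spread given $\mathcal F$. We have

$$\boldsymbol w_k=\boldsymbol r-\boldsymbol H_k\boldsymbol e,\qquad\boldsymbol r=\boldsymbol y_k-\boldsymbol H_k\boldsymbol P_{\mathcal V}\boldsymbol s\in\mathcal W:=\mathrm{span}(\boldsymbol y_k,\boldsymbol H_k\mathcal V), \tag{A·10}$$

and $\dim\mathcal W\le d+1$.

**Lemma 4:** $\bar P\{\|\boldsymbol e\|^2\ge E_0n,\ \|\boldsymbol H_k\boldsymbol e\|^2\le\lambda b\}\to0$.

*Proof.* Suppose that the probability stays bounded below along a subsequence. Intersect the event with $\{\|\boldsymbol H_k\|\le C,\ \|\boldsymbol y_k\|^2\le Cn\}$, and let $\tilde P$ be $\bar P$ conditioned on the intersection. In this proof, expectations and information refer to $\tilde P$.

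Put $\Xi=(\Pi,\boldsymbol B,\boldsymbol H_k\boldsymbol B,\boldsymbol y_k)$. In an orthonormal basis of $\mathcal V^\perp$ determined by $\boldsymbol B$, let $\boldsymbol G$ represent the restriction of $\sqrt n\boldsymbol H_k$ to $\mathcal V^\perp$, and let $\boldsymbol u$ represent $\boldsymbol e/\|\boldsymbol e\|$. The vector $\boldsymbol u$ is spread given $\mathcal F$. Define

$$\beta=\frac{\|\boldsymbol e\|^2}n,\qquad\omega=\frac{\|\boldsymbol G\boldsymbol u\|^2}b,\qquad\mathcal C(\boldsymbol s,\boldsymbol G)=\frac{\|\boldsymbol r-\sqrt\beta\,\boldsymbol G\boldsymbol u\|^2}{2\nu}.$$

Here $\boldsymbol r,\beta,\boldsymbol u$ are functions of $(\Xi,\boldsymbol s)$. Under $\tilde P$ we have $E_0\le\beta\le s_{\max}^2$ and $\beta\omega\le\lambda$.

*Step 1: $\boldsymbol G$ is nearly Gaussian given $\Xi$.* Consider the reference law in which $\sqrt n\boldsymbol H_k$ is standard Gaussian, $\boldsymbol y_k$ has density $\varphi$, and $(\Pi,\boldsymbol B)$ is uniform on its $e^{o(n^2)}$ possible values, all independently. Since $p(\boldsymbol y_k\mid\boldsymbol H_k)/\varphi(\boldsymbol y_k)\le e^{\|\boldsymbol y_k\|^2/(2\nu)}$, the law of these variables under $\tilde P$ has density at most $e^{o(n^2)}$ relative to the reference. Under the reference, $\boldsymbol G$ is standard Gaussian and independent of $\Xi$. The chain rule proves the claim.

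*Step 2: a variational inequality.* Let $\hat{\boldsymbol G}$ be any random matrix such that $(\Xi,\hat{\boldsymbol G})$ has the law of $(\Xi,\boldsymbol G)$. We claim that

$$I(\boldsymbol s;\boldsymbol G\mid\Xi)-I(\boldsymbol s;\hat{\boldsymbol G}\mid\Xi)\le\mathrm E\,\mathcal C(\boldsymbol s,\hat{\boldsymbol G})-\mathrm E\,\mathcal C(\boldsymbol s,\boldsymbol G)+O(1). \tag{A·11}$$

Under $\bar P$, the conditional law of $(\boldsymbol s,\boldsymbol G)$ given $\Xi$ has the form

$$\mu_1(\boldsymbol s)\,\mu_2(d\boldsymbol G)\,e^{-\mathcal C(\boldsymbol s,\boldsymbol G)}. \tag{A·12}$$

Indeed, the prior, the stopping rule and the probabilities of the other clusters' sets $\mathcal A_{\Pi,k'}$ go into $\mu_1$. The Gaussian law, the restriction $D_k\in\mathcal A_{\Pi,k}$ and the value of $\boldsymbol B$ go into $\mu_2$.

The relative entropy of a coupling from (A·12) is its mutual information, plus its expected cost $\mathcal C$, plus terms depending only on its two marginals. For $(\boldsymbol s,\boldsymbol G)$, the average of this relative entropy is at most $\mathrm{KL}(\tilde P\|\bar P)=O(1)$. For $(\boldsymbol s,\hat{\boldsymbol G})$ it is nonnegative. The marginal terms cancel, which gives (A·11).

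*Step 3: a competing coupling.* By (A·1), we can fix $t\in(0,1)$ with

$$\frac{(1-t)(1-\lambda/E_0)}{\lambda+ts_{\max}^2}>\frac1\nu. \tag{A·13}$$

Take an independent standard Gaussian matrix $\boldsymbol G_0$ and put

$$\boldsymbol G_1=\sqrt{1-t}\,\boldsymbol G+\sqrt t\,\boldsymbol G_0,\qquad\boldsymbol G_2=\sqrt t\,\boldsymbol G-\sqrt{1-t}\,\boldsymbol G_0 .$$

This transformation is orthogonal. By Step 1 and the chain rule, $\boldsymbol G_1$ is nearly Gaussian given $\Xi$, and $\boldsymbol G_2$ is nearly Gaussian given $(\Xi,\boldsymbol G_1)$.

Apply Talagrand's inequality to the conditional laws of both $\boldsymbol G$ and $\boldsymbol G_1$. We can then generate $\hat{\boldsymbol G}$ from $(\Xi,\boldsymbol G_1)$ and fresh randomness so that $(\Xi,\hat{\boldsymbol G})$ has the law of $(\Xi,\boldsymbol G)$ and $\mathrm E\|\hat{\boldsymbol G}-\boldsymbol G_1\|_{\mathrm F}^2=o(n^2)$.

All the new matrices are independent of $\boldsymbol s$ given $\mathcal F$. By (A·8), the vectors $(\hat{\boldsymbol G}-\boldsymbol G_1)\boldsymbol u$, $\boldsymbol P_{\mathcal W}\boldsymbol G\boldsymbol u$ and $\boldsymbol P_{\mathcal W}\hat{\boldsymbol G}\boldsymbol u$ have expected squared norm $o(n)$. Since $\boldsymbol r\in\mathcal W$ and $\|\boldsymbol r\|=O(\sqrt n)$, the right side of (A·11) equals

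$$\frac1{2\nu}\mathrm E\big[\beta(\|\boldsymbol G_1\boldsymbol u\|^2-\|\boldsymbol G\boldsymbol u\|^2)\big]+o(n)=\frac{bt}{2\nu}\mathrm E[\beta(1-\omega)]+o(n). \tag{A·14}$$

*Step 4: the information saved.* We have $I(\boldsymbol s;\boldsymbol G_1,\boldsymbol G_2\mid\Xi)=I(\boldsymbol s;\boldsymbol G\mid\Xi)$ and $I(\boldsymbol s;\hat{\boldsymbol G}\mid\Xi)\le I(\boldsymbol s;\boldsymbol G_1\mid\Xi)$. Thus the left side of (A·11) is at least $J=I(\boldsymbol s;\boldsymbol G_2\mid\Xi,\boldsymbol G_1)$.

Lemma 2 gives a standard Gaussian $\boldsymbol z$, independent of $(\Xi,\boldsymbol G_1,\boldsymbol s)$, with $\mathrm E\|\boldsymbol G_2\boldsymbol u-\boldsymbol z\|^2\le2J+o(n)$. Up to errors that are $o(n)$ in probability,

$$\langle\boldsymbol G_2\boldsymbol u,\boldsymbol G_1\boldsymbol u\rangle=-b\sqrt{t(1-t)}\,(1-\omega),\qquad\|\boldsymbol G_1\boldsymbol u\|^2=b((1-t)\omega+t).$$

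The variable $\langle\boldsymbol z,\boldsymbol G_1\boldsymbol u\rangle/\|\boldsymbol G_1\boldsymbol u\|$ is $\mathcal N(0,1)$. Projecting $\boldsymbol G_2\boldsymbol u-\boldsymbol z$ onto $\boldsymbol G_1\boldsymbol u$ therefore yields

$$J\ge\frac{bt}2\,\mathrm E\Big[\frac{(1-t)(1-\omega)^2}{\omega+t}\Big]-o(n). \tag{A·15}$$

Combining (A·11), (A·14) and (A·15), we obtain

$$\mathrm E\Big[\beta(1-\omega)\Big(\frac{(1-t)(1-\omega)}{\beta\omega+t\beta}-\frac1\nu\Big)\Big]\le o(1).$$

However, $1-\omega\ge1-\lambda/E_0>0$ and $\beta\omega+t\beta\le\lambda+ts_{\max}^2$. By (A·13), the integrand is bounded below by a positive constant. This is a contradiction. □

### B.5 From the Error Vector Back to the Score

**Lemma 5:** For small $\varepsilon$,

$$\mathrm E\,\Delta_k(\Pi,\boldsymbol s)\le C\varepsilon\Big(\bar P\{\|\boldsymbol e\|^2<E_0n\}+\varepsilon\log\frac1\varepsilon\Big)+o(1).$$

*Proof.* The $n\times(d+1)$ matrix $[\boldsymbol H_k^{\mathrm H}\boldsymbol y_k/\sqrt n,\ \boldsymbol H_k^{\mathrm H}\boldsymbol H_k\boldsymbol B]$ has norm at most $C$ w.h.p. Round it to a fixed $(d/n)$-net of that operator-norm ball. Let $\Xi$ now consist of $\Pi$, $\boldsymbol B$ and the rounded matrix.

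Then $\Xi$ is a function of $(\Pi,D_k)$ with $e^{o(n^2)}$ values. Hence $\boldsymbol G=\sqrt n\boldsymbol H_k^{\mathrm H}$ is nearly Gaussian given $\Xi$. Also, $(\Xi,\boldsymbol s)$ determines a vector $\boldsymbol q_0$ with

$$\mathrm E\|\boldsymbol q_0-\boldsymbol H_k^{\mathrm H}\boldsymbol r/\nu\|^2=o(n).$$

Take an independent standard Gaussian $\boldsymbol\xi\in\mathbb F^{m_k}$ and put

$$\boldsymbol v=-\boldsymbol H_k\boldsymbol e+\sqrt\varepsilon\,\boldsymbol\xi,\qquad\boldsymbol u=\frac{\boldsymbol v}{\|\boldsymbol v\|},\qquad A=\frac{\|\boldsymbol v\|}{\nu\sqrt n},\qquad X=(\boldsymbol s,\boldsymbol v).$$

By (A·10), up to an error of expected squared norm $o(n)$,

$$\boldsymbol g_k=\boldsymbol q_0+A\,\boldsymbol G\boldsymbol u-\sqrt\varepsilon\,\boldsymbol H_k^{\mathrm H}\boldsymbol\xi/\nu. \tag{A·16}$$

In probability, $\|\boldsymbol v\|^2=\|\boldsymbol H_k\boldsymbol e\|^2+\varepsilon b+o(n)$. Any $\mathcal F$-measurable projection of rank $o(n)$ captures only $o(n)$ of the energy of $\boldsymbol\xi$, and by (A·8) only $o(n)$ of the energy of $\boldsymbol H_k\boldsymbol e$. Thus $\boldsymbol u$ is spread given $\mathcal F$.

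The chain rule, Lemma 3 and the capacity bound for the Gaussian channel give

$$I(X;\boldsymbol G\mid\Xi)\le I(\boldsymbol s;D_k\mid\Pi)+\frac b2\log\Big(1+\frac{\mathrm E\|\boldsymbol H_k\boldsymbol e\|^2}{\varepsilon b}\Big)\le C\varepsilon n\log\frac1\varepsilon+o(n).$$

Here we used $\mathrm E\|\boldsymbol H_k\boldsymbol e\|^2\le Cn+o(n)$ and $\varepsilon n\le b\le6\varepsilon n$. Lemma 2 supplies a standard Gaussian $\boldsymbol z$, independent of $(\Xi,X)$, with

$$\mathrm E\|\boldsymbol G\boldsymbol u-\boldsymbol z\|^2\le C\varepsilon n\log(1/\varepsilon)+o(n). \tag{A·17}$$

We next bound $A$. By (A·8) and (A·10), $\|\boldsymbol H_k\boldsymbol e\|\le\|\boldsymbol w_k\|+o(\sqrt n)$ in probability. Hence w.h.p. $A\le A_{\max}$, where $A_{\max}^2=b(\nu+1)/(\nu^2n)\le C\varepsilon$. On the other hand, outside an event of vanishing probability, $A<\sigma_k$ implies $\|\boldsymbol H_k\boldsymbol e\|^2\le\lambda b$. Lemma 4 therefore gives

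$$\bar P\{A<\sigma_k\}\le\bar P\{\|\boldsymbol e\|^2<E_0n\}+o(1). \tag{A·18}$$

Let $\bar A$ be the point of $[\sigma_k,A_{\max}]$ nearest to $A$. Then

$$\mathrm E\|(A-\bar A)\boldsymbol G\boldsymbol u\|^2\le C\varepsilon n\,\bar P\{A<\sigma_k\}+o(n).$$

The last term in (A·16) has expected squared norm at most $C\varepsilon^2n+o(n)$. Together with (A·17), these bounds give

$$\frac1n\mathrm E\|\boldsymbol g_k-\boldsymbol q_0-\bar A\boldsymbol z\|^2\le C\varepsilon\Big(\bar P\{A<\sigma_k\}+\varepsilon\log\frac1\varepsilon\Big)+o(1). \tag{A·19}$$

Using one more independent Gaussian vector and a rotation, write $\bar A\boldsymbol z=\sigma_k\boldsymbol z'+(\bar A^2-\sigma_k^2)^{1/2}\boldsymbol z''$, where $\boldsymbol z',\boldsymbol z''$ are independent standard Gaussian vectors given $(\Xi,X)$. Put $\boldsymbol q=\boldsymbol q_0+(\bar A^2-\sigma_k^2)^{1/2}\boldsymbol z''$. Given $(\Pi,\boldsymbol s)$, the triple $(\boldsymbol g_k,\boldsymbol q,\boldsymbol z')$ is admissible in (A·3). The lemma follows from (A·18) and (A·19). □

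### B.6 Completion of the Proof

Choose $\delta,\eta_1>0$ such that

$$(\sqrt{E_0}+2\delta)^2\le\mathrm{mmse}(\gamma)-\eta_1 .$$

Fix $\theta$ small enough for two applications of Lemma 1. The first uses the loss $\ell$ with $\eta'=\eta/2$. The second uses squared error on the $\delta$-net of (3), with $\eta'=\eta_1$. The scalar risk of the second loss is at least $\mathrm{mmse}(\gamma)$.

We claim that, for small enough $\varepsilon$, w.h.p. $\Delta$ stays below $\theta$ throughout the protocol. Suppose otherwise, and let $\mathcal T$ stop at the first prefix with $\Delta\ge\theta$. Along a subsequence, it is hit with probability bounded below. By (i) and (ii), for small $\varepsilon$ and large $n$,

$$\theta\le\Delta\le2\theta\quad\text{on }\mathcal T. \tag{A·20}$$

Fix a cluster $k$, with $\mathcal V$ and $\boldsymbol e$ as in (A·9). Round $\boldsymbol P_{\mathcal V}\boldsymbol s$ to a $\delta\sqrt n$-net, determined by $\boldsymbol B$, of the ball of radius $s_{\max}\sqrt n$ in $\mathcal V$. This net has $e^{o(n)}$ points. Then apply the entrywise rounding (3). By Lemma 3, the resulting vector $\boldsymbol x$ satisfies

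$$\|\boldsymbol x-\boldsymbol s\|\le\|\boldsymbol e\|+2\delta\sqrt n,\qquad I(\boldsymbol s;\boldsymbol x\mid\Pi)\le I(\boldsymbol s;D_k\mid\Pi)+o(n)\le C\varepsilon n+o(n).$$

Lemma 1 gives $\bar P\{\|\boldsymbol e\|^2<E_0n\}\le C\varepsilon+o(1)$. Insert this into Lemma 5 and sum over the $K\le C/\varepsilon$ clusters. We obtain

$$\mathrm E\,\Delta(\Pi,\boldsymbol s)\le C\varepsilon\log(1/\varepsilon)+o(1).$$

This contradicts (A·20) once $C\varepsilon\log(1/\varepsilon)<\theta$. The choice of $\varepsilon$ depends only on $(\pi,\ell,\alpha,\nu,\eta)$, and the claim is proved.

Finally, suppose that (6) fails. Let $\mathcal T$ consist of the pairs $(\tau,\boldsymbol s)$ for which $\tau$ is a final board, $\Delta(\tau,\boldsymbol s)<\theta$, and the output has loss at most $R(\gamma_+)-\eta$. By the claim, this rule is hit with probability bounded below along a subsequence. Under the corresponding $\bar P$, the loss is always at most $R(\gamma)-\eta/2$. But the output is a function of $\Pi$, so Lemma 1 with $\iota=0$ says that this event has probability $o(1)$. This contradiction proves Theorem 1. □
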